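# Below the Last Bit: How Much Noise and Depth Can Forward Super-Resolution Tolerate?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A generator has the *forward super-resolution* structure if each hidden layer is visible in one resolution of the image. Allen-Zhu and Li showed that GANs learn such generators under sparse coding assumptions, at constant depth and from realizable data. They asked whether training can also correct errors in the data. We answer this negatively, and show that gradient methods also need the restriction on depth. Our examples satisfy all of their sparse coding and regularity assumptions.

Let $d$ be the patch dimension. At depth 11, rounding pixels to precision $d^{-C}$, for any constant $C$, makes learning exponentially hard for statistical queries, and cryptographically hard for all algorithms. With $L$ layers of norm $B$, agnostic learning is equally hard within a factor $B^{L-11}$. On exact data, training with smooth discriminators and approximate gradients has complexity $d^{\Omega(L)}$. When the first layer and the output dictionaries are known, polynomial-time learning at growing depth has a sharp threshold at $L\log_2B$ bits per pixel, assuming local pseudorandom generators. Finally, no algorithm attains the super-polynomially small failure probability stated in their main theorem.

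# 1 Introduction

Deep generative models are hard to learn when their intermediate computations are unobserved. Images offer a way around this, since a coarse version of an image may reveal an early layer of its generator. Allen-Zhu and Li [AL21] formalized this as forward super-resolution, and proved that stochastic gradient descent ascent (SGDA) then learns the generator layer by layer.

Their analysis loses a polynomial factor at each layer. It therefore covers only constant depth [AL21, Remark G.11], and only the noise that Lipschitz bounds can absorb. They pose agnostic learning as an open problem, and suggest that backward feature correction could repair errors made at low resolutions [AL21, Section 5]. *Is the accumulation of error a weakness of layer-wise training, or does every efficient learner suffer from it?*

To our knowledge, earlier work does not decide this question.

- Lower bounds for learning generators [KMRRSS94, CLL22] and networks [DV21, CGKM22] withhold the hidden layers. Here every neuron is a pixel.
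- Chen et al. [CLLM22] show that a generator can fool all efficient discriminators while remaining far from the target. This concerns the GAN objective, and leaves other learning methods open.
- Results on intermediate supervision [WLS23, Dan26] point the other way: revealing the steps of a computation can make it learnable.

We show that the accumulation is unavoidable in the worst case. Appendix A credits the techniques we borrow.

## 1.1 Hidden Computation: A Limit on What Resolutions Reveal

Our generators compute a hard function at a tiny amplitude $\rho$, and amplify only its output. An observer of limited precision then sees input-output pairs and nothing else.

The obstacle is the anti-concentration assumption of [AL21]. A firing neuron may be smaller than $\rho$ only with probability about $\rho$, so one cannot simply scale down a hard network. We give two ways around it.

- **Share the work.** Each of $1/\rho$ copies of a neuron performs the small computation with probability $\rho$, and carries a large decoy otherwise. This hides a circuit at constant depth.
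- **Use only linear steps.** The small signal rides on large neurons, whose visible on/off pattern routes it. This hides a branching program at a width independent of $\rho$.

# 2 Problem Setup

Throughout, $d$ is sufficiently large, $\log$ is to base 2, and $B=d^\beta$ for a fixed integer $\beta\ge4$. We identify a generator with its output law, and write $\mathcal W_2$ for the 2-Wasserstein distance. We write $[X]_\sigma$ for coordinate-wise rounding to the nearest multiple of $\sigma$.

## 2.1 The Target Distribution

For a standard Gaussian $z$, let
$$X_1=\mathsf{ReLU}(\mathbf V_1z-b_1),\qquad X_\ell=\mathsf{ReLU}(\mathbf V_\ell X_{\ell-1}-b_\ell),\qquad G(z)=(X_1,\dots,X_L)\in\mathbb R^D .$$
Each $X_\ell$ is divided into patches of $d$ channels. This is the model of [AL21] with all output dictionaries equal to the identity.

**Definition 2.1.** A generator is *admissible* if its first-layer neurons are independent, and every patch $S\in\mathbb R^d$ satisfies the following for distinct channels $i,j,k$.

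1. $\Pr[S_i>0]\le1/d$ and $\mathbb E S_i\ge1/(20d)$. With probability $1-d^{-\omega(1)}$, both $\|S\|_0$ and $\|S\|_\infty$ are at most $\log^2d$.
2. $\Pr[S_i,S_j>0]\le d^{-2}$ and $\Pr[S_i,S_j,S_k>0]\le d^{-3}$.
3. For all $\delta\geq0$, both $\Pr[S_i\le\delta\mid S_i>0]$ and $\Pr[S_i\le\delta\mid S_i,S_j>0]$ are at most $60\delta$.
4. The matrix $(\mathbb E[\mathbb 1_{S_i>0}S_j])_{i,j\in[d]}$ has least singular value at least $d^{-1.15}$.

These conditions imply Assumptions 2.2 and B.1 of [AL21].

Let $\mathcal G(L,B)$ consist of the admissible generators of depth $L$ with $D\le d^5$, with $\|\mathbf V_\ell\|_2,\|b_\ell\|_\infty\le B$, and with fourth moment at most 1 in every pixel.

## 2.2 The Learner

The learner is given the architecture and the first layer. It may output any distribution $Q$, and must succeed with probability $2/3$.

- A *statistical query (SQ) learner* adaptively submits $T$ functions $\phi:\mathbb R^D\to[-1,1]$. It receives their expectations under the data, up to adversarial error $\tau$. Its computation is unrestricted.
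- An *efficient learner* receives independent samples, runs in time $\mathsf{poly}(d)$, and outputs a circuit that samples $Q$. As usual, real numbers are handled to polynomially many bits.

SGDA accesses the data through the expected partial derivatives of the discriminator. When these are bounded, they are statistical queries after rescaling. An SQ bound therefore applies to any training guarantee that tolerates small gradient errors, whatever the discriminator or the order in which layers are trained.

For efficient learners we use the following standard assumptions.

**Assumption 2.2** (local pseudorandom generators [Gol00, DV21]). *For every constant $C>1$ there are a constant $k$ and a predicate $\mathsf P:\{0,1\}^k\to\{0,1\}$ with the following property. Draw a secret uniform $\zeta\in\{0,1\}^d$, and $d^C$ independent uniform tuples of $k$ distinct indices. Label each tuple $(i_1,\dots,i_k)$ by $\mathsf P(\zeta_{i_1},\dots,\zeta_{i_k})$. Given the tuples, no polynomial-time algorithm distinguishes the labels from uniform bits with advantage above $1/3$.*

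**Assumption 2.3.** *There are pseudorandom functions $\{0,1\}^n\to\{0,1\}$ computable, for each key, by threshold circuits of constant depth and polynomial size and weights.*

Assumption 2.3 follows from the decisional Diffie–Hellman assumption, or from the hardness of factoring Blum integers [NR04].

## 2.3 Theorem Statements

Our first theorem addresses the agnostic question at constant depth.

**Theorem 1** (noise). *Consider the following tasks.*

*(a) Fix $C\ge1$ and put $\sigma=d^{-C}$. The target $G$ is admissible, of depth 11, with size and weights $d^{O(C)}$. Given $[G(z)]_\sigma$, find $Q$ with $\mathcal W_2(Q,G)\le1/400$.*

*(b) Fix $L>11$. Given an arbitrary distribution $P$, find $Q$ with*
$$\mathcal W_2(Q,P)\le B^{L-11}\inf_{G\in\mathcal G(L,B)}\mathcal W_2(G,P)+B^{-L}.$$

*For either task, an SQ learner needs $T/\tau^2\ge2^{\Omega(d)}$. Under Assumption 2.2, no efficient learner exists. The latter also holds under Assumption 2.3, with 11 replaced by a larger constant.*

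An error in the first layer is magnified by at most $B^{L-1}$ on its way to the last. Part (b) says that every efficient learner loses all but $B^{10}$ of this factor.

Our second theorem addresses depth.

**Theorem 2** (depth). *Fix $\gamma\in(0,1)$. Let $60/\gamma\le L\le\sqrt d$, and let $\sigma\in[B^{-(1-\gamma)L},1/2]$ be a power of two. Consider learning $\mathcal G(L,B)$ to $\mathcal W_2$ error $1/400$.*

*(a) No SQ learner with $T,1/\tau\le d^{\gamma L/20}$ succeeds using $(1/\sigma)$-Lipschitz queries on exact images. The same holds for arbitrary queries if the pixels are rounded to multiples of $\sigma$, or receive independent $\mathcal N(0,\sigma^2)$ noise.*

*(b) Suppose $L\to\infty$, with $L$ and $\sigma$ computable in time $\mathsf{poly}(d)$. Under Assumption 2.2, no efficient learner succeeds from such rounded or noisy images.*

*The hard generators are $d^{O(1)}$-Lipschitz in $z$, with an absolute exponent.*

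A routine layer-wise fit shows that the precision in Theorem 2 is essentially optimal.

**Proposition 3.** *For $L\le\sqrt d$, the class $\mathcal G(L,B)$ is learnable to $\mathcal W_2$ error $\varepsilon$ in time $\mathsf{poly}(d/\varepsilon)$ if each pixel is perturbed by at most $\varepsilon(2B)^{-L}/(3D)$.*

Thus, as $L\to\infty$, $(1+\gamma)L\log B$ bits per pixel suffice. Under Assumption 2.2, $(1-\gamma)L\log B$ bits do not.

Our last theorem is information-theoretic.

**Theorem 4** (failure probability). *For every algorithm using $N\le\mathsf{poly}(d)$ exact samples, there is $G\in\mathcal G(7,d^4)$ for which the following holds with probability at least $2/5$. Every coupling of $X\sim G$ with the algorithm's output $X'\sim Q$ satisfies*
$$\Pr\big[\|X-X'\|_2>1/20\big]>\frac1{4000N}.$$

Theorem 4.1 of [AL21] states a coupling with failure probability $(d/\varepsilon)^{-\omega(1)}$ from polynomially many samples. By Theorem 4, this must be weakened to an inverse polynomial, which is the form that their Lemma G.2 takes in their appendix. Their Wasserstein conclusion is not contradicted.

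# 3 The Hard Generators

We describe a network of scalar neurons and run $d$ independent copies, one per channel. A patch lists the $d$ copies of one neuron.

Each layer repeats all neurons of the preceding layer. A new neuron can therefore read any earlier one, and $X_{\ell-1}$ is a sub-sampling of $X_\ell$. We call a quantity *available* once it is a linear combination of existing neurons.

## 3.1 Random Bits and Gates

**Layer 1.** Choose $\theta$ with $\Pr[\mathcal N(0,1)\le\theta]=2^{-1/d}$. Independent Gaussians $z_0$ and $z_{i,j}$, for $i,j\in[d]$, produce neurons $a_0$ and $a_{i,j}$ through the map
$$z\mapsto\mathsf{ReLU}\big(\theta(z-\theta)+\tfrac1{2d^3}\big).$$
Let $q$ be their firing probability. Put
$$\bar a_i=d^2\sum_ja_{i,j},\qquad x_i=\mathbb 1\big[\max_jz_{i,j}\le\theta\big].$$
The vector $x$ is exactly uniform on $\{0,1\}^d$, and is independent of $a_0$.

**Layers 2 and 3.** Add $a'=\mathsf{ReLU}(a_0-1)$, and then
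$$c=a_0-a'=\min(a_0,1),\qquad v_i=\mathsf{ReLU}(c-\bar a_i).$$
We call $c$ the *carrier*. All further neurons vanish when $c=0$, which makes the code sparse.

**Layer 4.** For $I\subseteq[d]$ with $1\le|I|\le\log^2d-1$, and $s\in\{0,1\}^I$, define
$$\xi_{I,s}=\sum_{i\in I}|v_i-s_ic|-\frac c2,\qquad g_{I,s}=\mathsf{ReLU}(\xi_{I,s}).$$
Since $0\le v_i\le c$, the quantity $\xi_{I,s}$ is linear in $(c,v)$. Add every $g_{\{i\},0}$, and those other $g_{I,s}$ that are used below.

**Layer 5.** The quantity $\min(v_i,c-v_i)=v_i-2g_{\{i\},0}$ is now available. Add
$$e=\mathsf{ReLU}\Big(1-2d(1-c)-2d\sum_i\min(v_i,c-v_i)\Big).$$
This neuron fires only when $v$ represents $x$ unambiguously.

**Lemma B.1** (gate). *If $e>0$, then $|v_i-x_i|<1/(2d)$ for all $i$. In that case, $\xi_{I,s}\le-1/4$ if $x_I=s$, and $\xi_{I,s}\ge1/4$ otherwise. Consequently, whenever $0\le h\le e/4$,*
$$\mathsf{ReLU}(\xi_{I,s}+h)=g_{I,s}+h\,\mathbb 1[x_I\ne s].\tag{1}$$

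Let $u$ be the first $n$ bits of $x$, and let $y=x_Y$ be the last $r$ bits, where $n,r\le d/2$. Fix a set $\mathcal Y\subseteq\{0,1\}^r$ of density $\lambda=|\mathcal Y|2^{-r}$. Given $f:\{0,1\}^n\to\{0,1\}$, our goal is to make available the small signal
$$h^\star=\rho\, e\,\mathbb 1[y\in\mathcal Y]\,f(u).$$

## 3.2 Hide a Circuit

An *integer circuit* of constant depth $H$ has $H$ layers of $d$ gates. Each gate applies $\mathsf{ReLU}$ to an integer affine combination of inputs and gates from earlier layers. The output $f(u)$ is an integer affine combination of inputs and gates. All coefficients and gate values have magnitude at most $d$.

Take $\rho=2^{-r}\le1/d$, with $r\le\log^2d-1$. For each $s\in\mathcal Y$, write $h_s=\rho e\mathbb 1[y=s]$ and proceed as follows.

- In layer 6, add $\mathsf{ReLU}(\xi_{Y,s}+\rho e)=g_{Y,s}+\rho e-h_s$. This makes $h_s$ available.
- In layer 7, add $\mathsf{ReLU}(\xi_{\{i\},0}+h_s)=g_{\{i\},0}+h_su_i$ for $i\le n$. This makes $h_su_i$ available.
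- In the next $H$ layers, for each gate $w=\mathsf{ReLU}(\alpha_0+\sum_j\alpha_jw_j)$, add
$$\mathsf{ReLU}\Big(g_{Y,s}+\alpha_0h_s+\sum_j\alpha_j\,h_sw_j\Big)=g_{Y,s}+h_sw.\tag{2}$$
This makes $h_sw$ available.

Identity (2) holds because $g_{Y,s}$ and $h_s$ are nonnegative and, by Lemma B.1, never both positive. After layer $H+7$, the signal $h^\star=\sum_{s\in\mathcal Y}h_sf(u)$ is available.

**Intuition: why does anti-concentration survive?** The secret value in (2) is of order $\rho$, but appears only when $y=s$. This event has probability $\rho$, exactly as much as the assumption allows.

## 3.3 Hide a Branching Program

Here $r=0$, $\lambda=1$, and $\rho\le1/4$ is arbitrary. Divide $u$ into blocks $I_1,\dots,I_k$ of at most $\log d$ bits. A *program* has state set $[d]$ and starts in state 1. At step $t$, it updates its state by an arbitrary function of $t$, the state, and $x_{I_t}$. The final state determines $f(u)$.

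Let $h_{t,j}=\rho e\mathbb 1[\text{the state after step }t\text{ is }j]$. The $h_{0,j}$ are available after layer 5. In layer $5+t$, add for all $j$ and $s$ the neurons
$$c+h_{t-1,j},\qquad \mathsf{ReLU}(\xi_{I_t,s}+h_{t-1,j})=g_{I_t,s}+h_{t-1,j}\mathbb 1[x_{I_t}\ne s].\tag{3}$$
Then $h_{t-1,j}\mathbb 1[x_{I_t}=s]$ is a signed sum of four neurons. Summing over the transitions into each state makes every $h_{t,j}$ available. After layer $k+5$, summing over the accepting states gives $h^\star$.

## 3.4 Final Generator

Add the neuron $o_0=c+h^\star$. Then use $J\ge1$ more layers to add $o_j=c+\rho^{-1/J}(o_{j-1}-c)$ for $j\le J$. The last neuron is
$$o=c+e\,\mathbb 1[y\in\mathcal Y]f(u).$$
Call the resulting generator $G_f$. Its depth is $H+8+J$ for a circuit, and $k+6+J$ for a program.

Define the *ideal image* $\Phi_f(z)$ by replacing each neuron in (2) or (3), and each of its copies, by its first summand $g_{I,s}$ or $c$. All other pixels keep their values. Using a superscript $\kappa$ for channel $\kappa$, we have
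$$\Phi_f(z)=\Phi\big(z,(f(u^\kappa))_{\kappa\in[d]}\big).\tag{4}$$
Here $\Phi(z,b)$ is efficiently computable and does not depend on $f$. It depends on $b_\kappa$ only when $c^\kappa>0$.

# 4 Main Lemmas and High-Level Proof Plan

The first step is to check the assumptions of [AL21].

**Lemma B.3** (admissibility). *The generators above, with depth $L\le\sqrt d$, are admissible. They lie in $\mathcal G(L,B)$ if $\rho^{-1/J}\le B/4$ and $|\mathcal Y|=1$.*

The second step extracts information about $f$ from a learned distribution. Given an image $X'$, denote its last-layer pixels in the positions of $c,v,e,o$ by $\hat c,\hat v,\hat e,\hat o$. In each channel put $\hat x_i=\mathbb 1[\hat v_i>1/2]$. The *decoder* finds the first channel with $\hat e\ge1/2$ and $\hat y\in\mathcal Y$, and returns $(\hat u,\mathbb 1[\hat o-\hat c>1/4])$. If there is no such channel, it returns nothing. Define
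$$\mathsf{gap}(u)=\Pr_Q[\text{decoder returns }(u,f(u))]-\Pr_Q[\text{decoder returns }(u,1-f(u))].$$

Call $Q$ *accurate for $f$* if $X'\sim Q$ can be coupled with $z$ so that, except with probability $\lambda/400$, all these pixels are within $1/20$ of their values in $G_f(z)$. By Markov's inequality, this holds whenever $Q$ is within $\mathcal W_2$ distance $\sqrt\lambda/400$ of $G_f$ or of $\Phi_f$.

**Lemma C.1** (decoding). *If $Q$ is accurate for $f$, then*
$$\mathsf{gap}(u)\ge\lambda2^{-n}/10-\beta_u,\qquad\text{where }\beta_u\ge0\text{ and }\sum_u\beta_u\le\lambda/200.$$
*In particular, $\mathsf{gap}(u)\ge\lambda2^{-n}/20$ for at least $9/10$ of all $u$.*

The third step shows that ideal images are hard to learn. We use parities and *Goldreich functions*. For the latter, fix $k$ and $\mathsf P$, and put $r_0=\lfloor\log(d/k)\rfloor$. Identify $k$ disjoint subsets of $[d]$ with the sets $\{t\}\times\{0,1\}^{r_0}$. For $n=kr_0$, let
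$$f_\zeta(s_1,\dots,s_k)=\mathsf P(\zeta_{1,s_1},\dots,\zeta_{k,s_k}).$$

**Lemma C.2** (statistical queries). *For every SQ learner with access to $\Phi_f$, there are a parity $f$ and a valid oracle for which the output is accurate with probability at most $(4T/\tau^2+1)2^{-n}$.*

**Lemma C.3** (efficient learners). *Let $\lambda\ge1/\mathsf{poly}(d)$. Under Assumption 2.2, for every constant $C\geq1$ there are $k,\mathsf P$ such that no efficient learner using $d^C$ samples of $\Phi_f$ is accurate with probability $0.6$ for every Goldreich function $f$. The same conclusion holds for any pseudorandom function family with $n=d^{\Omega(1)}$.*

It remains to choose $\rho$ so that the learner cannot tell $G_f$ from $\Phi_f$. Appendix D does this for each theorem.

# 5 Discussion: What Is Needed for Robust Hierarchical Learning?

Sparse coding constrains each patch separately. Our generators keep their secret in small differences *between* patches, which those assumptions leave unconstrained. A robust theory needs a hypothesis that excludes this. The examples are worst-case constructions, and we make no claim about natural images. Three questions remain.

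- **Conditioning.** Does hardness persist when the covariance of each entire layer is well conditioned?
- **Local connections.** Our examples use the arbitrary connection graphs permitted in [AL21]. Do they have analogues with small convolutional kernels?
- **The agnostic factor.** Is $B^L\mathsf{poly}(d)$ achievable in Theorem 1(b)? Proposition 3 covers only uniformly bounded perturbations.

# Appendix I: Background

## A More on Related Works

Daniely and Vardi [DV21] derived hardness for shallow networks and automata from Assumption 2.2. Our encodings of Goldreich functions follow their approach. Switching off the output when a Gaussian-to-bit conversion is ambiguous is also their idea, developed further in [CGKM22]. The neuron $e$ plays that role here.

Kearns et al. [KMRRSS94] used pseudorandom functions to prove that generators are hard to learn. The Parseval argument in Lemma C.2 adapts [BFJKMR94] to images that contain several labelled examples. Identity (1) is the local linearity of ReLU familiar from neural tangent kernel analyses. Song, Zadik and Bruna [SZB21] showed, for periodic neurons, that tractability can depend on whether noise is polynomially or exponentially small.

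Our contribution is to embed these hard problems in a network whose neurons are all observed, sparse and anti-concentrated, with nearly optimal dependence on depth.

Mini-batch gradient descent with sufficiently precise arithmetic can simulate general learning algorithms [AKMSS21]. SQ bounds do not cover that regime. Our cryptographic bounds do, for the data specified in Theorems 1 and 2(b).

# Appendix II: Complete Proofs

## B Verifying the Sparse Coding Structure

*Proof of Lemma B.1.* Suppose $e>0$. Then $(1-c)+\sum_i\min(v_i,c-v_i)<1/(2d)$.

If $x_i=1$, then $\bar a_i\le1/2$, so $v_i\ge c-1/2>1/(2d)$. If $x_i=0$, then $\bar a_i>1/(2d)$, so $c-v_i=\min(c,\bar a_i)>1/(2d)$. In both cases $\min(v_i,c-v_i)=|v_i-x_ic|$. Therefore
$$(1-c)+\sum_i|v_i-x_ic|<\frac1{2d}.$$
This gives the first claim. It also places $\xi_{I,s}$ within $1/(2d)$ of $(\|x_I-s\|_1-\frac12)c$, which gives the second claim and (1). If $e=0$, then $h=0$ and (1) is trivial. ∎

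**Lemma B.2** (densities). *We have $q=(\ln2+o(1))/d$ and $\Pr[e=1\mid x,\,c>0]\ge1/3$. If $F$ is any of $c,v_i,g_{I,s},e$, and $E\subseteq(0,\infty)\setminus\frac12\mathbb Z$ is a Borel set of measure $|E|$, then*
$$\Pr[F\in E\mid x,\,c>0]\le5|E|.$$
*In particular, $\Pr[0<F\le\delta\mid x,\,c>0]\le5\delta$ for every $\delta\ge0$.*

*Proof.* The firing threshold is $\theta'=\theta-1/(2d^3\theta)$, so $q=1-2^{-1/d}+O(d^{-3})$. Conditioned on firing, a first-layer neuron has density proportional to $\exp(-a\theta'/\theta-a^2/(2\theta^2))$ on $a>0$. Since $\theta\to\infty$, the normalizing constant tends to 1. The density thus tends to $\exp(-a)$, and is at most 2 for large $d$.

By conditioning on which $a_{i,j}$ fire, we see that $\bar a_i$ has density at most $2/d^2$ on $(0,\infty)$. Given $x$, the variables $a_0,\bar a_1,\dots,\bar a_d$ remain independent, and this density bound at most doubles. From now on, condition on $x$ and $c>0$.

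We have $e=1$ whenever $c=1$ and no $\bar a_i$ lies in $(0,1)$. This has probability at least $(\exp(-1)-o(1))(1-4/d)\ge1/3$.

Write $F=\mathsf{ReLU}(\widetilde F(c,v))$, where $\widetilde F$ is $c$, $v_i$, $\xi_{I,s}$, or the argument in the definition of $e$. In each $v_i$ on which it depends, $\widetilde F$ has at most two linear pieces, with slopes of magnitude at least 1. Conditioning on the other variables gives
$$\Pr[F\in E,\ 0<v_i<c]\le8|E|/d^2.$$
These events contribute at most $|E|$ in total.

Otherwise, every relevant $v_i$ equals $c\mathbb 1[\bar a_i=0]$. Then $\widetilde F$ equals $1-2d(1-c)$, or $jc/2$ for an integer $j$ determined by $\bar a$. The atom $c=1$ gives a value outside $E$, and $c$ has density at most 2 on $(0,1)$. This case contributes at most $4|E|$.

The last claim follows for $\delta<1/2$, and is trivial for larger $\delta$. ∎

*Proof of Lemma B.3.* By Lemma B.1, every neuron added after layer 5 has one of two types.

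- **Type I:** $F+h$, where $F$ is $c$ or some $g_{I,s}$, $0\le h\le1$, and $h=0$ whenever $F=0$.
- **Type II:** $g_{Y,s}+2^{-r}e\mathbb 1[y=s]w(u)$, where $w(u)\in\{0,1,\dots,2^r\}$.

We claim that every neuron $Z$ satisfies
$$\Pr[Z>0]\le q,\qquad\Pr[Z\ge1/2]\ge q/6,\qquad\Pr[0<Z\le\delta]\le10q\delta.\tag{5}$$
For layers 1 and 2 this follows from the density computed above, since $\exp(-3/2)>1/6$.

All other neurons vanish when $c=0$, which gives the first bound. When $e=1$, we have $c=1$ and $v=x$, and $g_{I,s}\ge1/2$ unless $x_I=s$. This gives the second bound, because later neurons dominate $c$ or some $g_{I,s}$.

For the third bound, Lemma B.2 handles layers 3–5 and Type I. If a Type II neuron lies in $(0,\delta]$, then either $0<g_{Y,s}\le\delta$, or $y=s$ and $0<e\le2^r\delta$. Lemma B.2 holds conditionally on $x$, so the probability is at most
$$q\,(5\delta+2^{-r}\cdot5\cdot2^r\delta)=10q\delta.$$

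The channels are independent, and $1/(10d)\le q/6$ and $q\le1/d$. Hence (5) gives conditions 2 and 3 of Definition 2.1, and the first two bounds in condition 1.

A patch has $m$ or more active channels with probability at most $1/m!$. Neurons in layers 1 and 2 have exponential tails, and all other new neurons are at most $\log^2d$. This completes condition 1, and also gives $\mathbb EZ^4\le1$.

With $p=\Pr[Z>0]$, the matrix in condition 4 is $\mathbb E[Z]\,((1-p)\mathbf I+p\mathbf 1\mathbf 1^\top)$. Its least singular value is at least $1/(40d)$. This proves admissibility.

Now suppose $|\mathcal Y|=1$. Each layer adds at most $2d^2$ scalar neurons, so $D\le2L^2d^3\le d^5$. Running independent channels preserves operator norms, and copying old neurons adds at most 1. The new rows are bounded as follows.

- Layer 3 has $O(d^2)$ nonzero entries, each of magnitude at most $d^2$.
- Every other layer up to $o_0$ adds at most $2d^2$ rows of $\ell_1$ norm $O(d^2)$. Indeed, $h_{t,j}$ is a signed sum of at most $4d^2$ neurons, and a circuit gate combines $O(d)$ neurons with total absolute weight $O(d^2)$.
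- An amplification layer adds one row, of norm at most $2\rho^{-1/J}\le B/2$.

The first two cases have Frobenius norm $O(d^3)$, and all biases are $O(d)$. Since $B\ge d^4$, the lemma follows. ∎

## C Hardness of Ideal Images

*Proof of Lemma C.1.* Take the coupling from the definition of accuracy, and let $\mathcal B$ be its exceptional event.

Outside $\mathcal B$, a channel with $\hat e\ge1/2$ has $e\ge0.45$, so $\hat x=x$ by Lemma B.1. If also $y\in\mathcal Y$, then $\hat o-\hat c$ is within $0.1$ of $ef(u)$. So the decoder never returns a wrong label outside $\mathcal B$.

Let $\mathcal E_u$ be the event that exactly one channel has $c>0$, and that this channel has $e=1$, $y\in\mathcal Y$ and input $u$. By Lemma B.2,
$$\Pr[\mathcal E_u]\ge dq(1-q)^{d-1}\cdot\lambda2^{-n}/3\ge\lambda2^{-n}/10.$$
On $\mathcal E_u\setminus\mathcal B$, the decoder returns $(u,f(u))$. We may therefore take
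$$\beta_u=\Pr[\mathcal B\cap\mathcal E_u]+\Pr[\mathcal B\text{ and the decoder returns }(u,1-f(u))].$$
These sum to at most $2\Pr[\mathcal B]\le\lambda/200$. The last claim is Markov's inequality. ∎

*Proof of Lemma C.2.* For $A\subseteq[n]$, let $f_A$ be the parity on $A$, and let $\chi_A=(-1)^{f_A}$. Fix a query $\phi$ and expand it in the labels:
$$\phi(\Phi(z,b))=\sum_{\Gamma\subseteq[d]}\psi_\Gamma(z)(-1)^{\sum_{\kappa\in\Gamma}b_\kappa}.$$
A label matters only when its carrier fires, so $|\psi_\Gamma|\le\prod_{\kappa\in\Gamma}\mathbb 1[c^\kappa>0]$. Writing $u^\Gamma=\bigoplus_{\kappa\in\Gamma}u^\kappa$, we get from (4)
$$\mathbb E\phi(\Phi_{f_A})-\mathbb E\psi_\varnothing=\sum_{\Gamma\ne\varnothing}\mathbb E[\psi_\Gamma\chi_A(u^\Gamma)].$$
For $\Gamma\ne\varnothing$, the vector $u^\Gamma$ is uniform and independent of the carriers. Parseval's identity gives
$$\sum_A\big(\mathbb E[\psi_\Gamma\chi_A(u^\Gamma)]\big)^2=\mathbb E\big[(\mathbb E[\psi_\Gamma\mid u^\Gamma])^2\big]\le q^{2|\Gamma|}.$$
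By the triangle inequality,
$$\Big(\sum_A\big(\mathbb E\phi(\Phi_{f_A})-\mathbb E\psi_\varnothing\big)^2\Big)^{1/2}\le(1+q)^d-1\le2.$$
Thus $\mathbb E\psi_\varnothing$ is a valid answer for all but $4/\tau^2$ parities. Let the oracle give this answer whenever it is valid.

Fix the learner's coins. For all but $4T/\tau^2$ parities, it sees the same transcript and outputs the same $Q$. Two distinct parities disagree on half of all inputs, and there their gaps are negatives of each other. By Lemma C.1, $Q$ is accurate for at most one parity. Averaging over the coins and over $A$ finishes the proof. ∎

*Proof of Lemma C.3.* In both reductions we enforce the learner's time bound, whatever its input.

**Goldreich functions.** Apply Assumption 2.2 with exponent $C+2$. Keep the tuples whose $t$-th index lies in the $t$-th chosen subset for every $t$. A tuple is kept with probability at least $(2k)^{-k}$, and then encodes a uniform $u$. With probability $1-o(1)$, we obtain at least $d^{C+1}+d$ labelled inputs. Hold out $d$ of them.

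Use the others, one per channel, to create training images. Given $u$, draw the remaining bits of $x$ uniformly, and draw $z$ conditioned on $x$. This takes rejection sampling with acceptance probability $1/2$, separately for each bit. Then apply $\Phi$ with the given labels. If the labels are pseudorandom, these are independent samples of $\Phi_{f_\zeta}$.

Run the learner, and decode $\lceil d(2^n/\lambda)^2\rceil$ samples from its output. This takes polynomial time, since $2^n\le d^k$. For each $u$, predict the label returned more often. Accept if the predictions match at least $0.7d$ of the held-out labels.

Suppose the labels are pseudorandom and $Q$ is accurate. By Lemma C.1, Hoeffding's inequality and a union bound, the predictor is correct on $9/10$ of all inputs with probability $1-o(1)$. So we accept with probability at least $0.6-o(1)$.

If the labels are uniform, the held-out labels are independent of the predictions, and we accept with probability $o(1)$. This contradicts Assumption 2.2.

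**Pseudorandom functions.** Given an oracle for $f$, create training images using (4), and run the learner. Then decode $M=\lceil d/\lambda^2\rceil$ samples from $Q$, one at a time. If the decoder returns $(u,b)$ with $u$ not previously queried, query it, and score $+1$ if $b=f(u)$ and $-1$ otherwise. In all other cases score 0.

For a random function, each score has conditional mean zero. For a fixed $f$ and an accurate $Q$, Lemma C.1 shows that each conditional mean is at least
$$\frac\lambda{10}\big(1-\mathsf{poly}(d)2^{-n}\big)-\frac\lambda{200}\ge\frac\lambda{12}.$$
By Azuma's inequality, comparing the total with $M\lambda/24$ distinguishes the two cases with advantage $0.6-o(1)$. ∎

## D Putting It Together

We first check that the hard functions fit our constructions.

**Programs.** A parity needs two states. A Goldreich function needs $2^k$ states, which store the seed bits read so far.

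**Circuits.** Every $p:\{0,\dots,m\}\to\{0,1\}$ can be written as
$$p(i)=p(0)+\sum_{j=0}^{m-1}\alpha_j\mathsf{ReLU}(i-j)$$
with integers $|\alpha_j|\le2$. This handles parities on $n\le d/2$ bits.

For a Goldreich function, one layer computes the at most $d$ indicators $\mathbb 1[s_t=s]=\mathsf{ReLU}(1-\|s_t-s\|_1)$. The integer $\sum_t2^{t-1}\zeta_{t,s_t}$ is linear in them, and a second layer applies the formula above. So $H=2$ suffices for both families.

On integers, a threshold is $\mathsf{ReLU}(i)-\mathsf{ReLU}(i-1)$. The functions of Assumption 2.3 therefore fit with constant $H$ and $n=\lfloor d^\alpha\rfloor$, for a small constant $\alpha>0$.

### D.1 Proof of Theorem 1

Use the circuit construction.

**(a)** Take $J=1$, $r=\lceil\log(4d/\sigma)\rceil$ and $\mathcal Y=\{0,1\}^r$, so that $\lambda=1$. The depth is $H+9$, and the size and weights are $d^{O(C)}$.

A neuron in (2) differs from its ideal value only when $h_s>0$. In that case its ideal value is 0, and its true value is at most $\rho d\le\sigma/4$. Hence
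$$[G_f(z)]_\sigma=[\Phi_f(z)]_\sigma\quad\text{for every }z.$$
A successful learner thus obtains an accurate $Q$ from access to $\Phi_f$.

**(b)** Take $J=L-H-8$, $r=\lfloor J\log(B/4)\rfloor$ and $\mathcal Y=\{0\}$. Then
$$\lambda=\rho\in\big[(4/B)^J,\,2(4/B)^J\big],$$
and $G_f\in\mathcal G(L,B)$ by Lemma B.3. Let the data distribution be $P=\Phi_f$.

A channel differs between $G_f$ and $\Phi_f$ with probability at most $q\rho$. It then differs in at most $LHd$ pixels, each by at most $\rho d$. So $\mathcal W_2(G_f,P)^2\le LHd^3\rho^3$. Since $L$ and $H$ are constants,
$$B^{J-1}\mathcal W_2(G_f,P)+B^{-L}\le O(d^{3/2}/B)\sqrt\rho+B^{-L}\le\sqrt\lambda/400.$$
A learner with approximation factor $B^{J-1}=B^{L-H-9}$ again obtains an accurate $Q$ from $\Phi_f$.

In both parts, Lemma C.2 with $H=2$ and $n=\lfloor d/2\rfloor$ gives the SQ bound. Lemma C.3 gives the cryptographic bounds. It applies because the target class, and hence the learner's sample exponent, does not depend on $k$. ∎

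### D.2 Proof of Theorem 2

Use the program construction with $k\le\lceil\gamma L/4\rceil$, $J=L-k-6$ and $\rho=(4/B)^J$. By Lemma B.3, $G_f\in\mathcal G(L,B)$. Since $\gamma L\ge60$ and $d$ is large,
$$\rho/\sigma\le4^LB^{k+6-\gamma L}\le B^{-\gamma L/2}\le d^{-2\gamma L}.$$
By (3), $\|G_f(z)-\Phi_f(z)\|_\infty\le\rho$ for every $z$. We compare the two laws in each access model.

- A $(1/\sigma)$-Lipschitz query changes by at most $\sqrt D\rho/\sigma$.
- After Gaussian noise, the total variation distance is at most $\sqrt D\rho/\sigma$.
- Under rounding, a pixel can differ only if its ideal value, $c$ or $g_{I,s}$, is within $\rho$ of an odd multiple of $\sigma/2$. Within $(0,d]$, this set avoids $\frac12\mathbb Z$ and has measure at most $2d\rho/\sigma$. By Lemma B.2, the total variation distance is at most $10Dd\rho/\sigma$.

In every case, query expectations differ by at most $d^7\rho/\sigma\le d^{-\gamma L}$.

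**(a)** Take $k=\lceil\gamma L/4\rceil$ and parities on $n=k\lfloor\log d\rfloor$ bits, so that $2^n\ge d^{\gamma L/5}$. A query on a rounded or noisy image induces a bounded query on the exact image. An oracle for $\Phi_f$ with tolerance $\tau/2$ therefore supplies valid answers with tolerance $\tau$. By Lemma C.2, the success probability on some parity is at most
$$(16T/\tau^2+1)2^{-n}\le17d^{-\gamma L/20}=o(1).$$

**(b)** Given the learner's sample exponent, take the constant $k$ from Lemma C.3. Since $L\to\infty$, eventually $k\le\lceil\gamma L/4\rceil$. Replacing polynomially many observations of $G_f$ by those of $\Phi_f$ changes the success probability by $o(1)$. This contradicts Lemma C.3.

**Lipschitz constant.** The first five layers are $d^{O(1)}$-Lipschitz. Every other pixel is one of their neurons plus $e\,\psi(x)$, for some $\psi$ with values in $[0,1]$. By Lemma B.1, $x$ is locally constant on $\{e>0\}$. On any line segment in $z$, either $x$ is constant or $e$ vanishes somewhere. In both cases $e\,\psi(x)$ obeys the Lipschitz bound of $e$. ∎

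### D.3 Proof of Proposition 3

Put $\sigma=\varepsilon(2B)^{-L}/(3D)$ and $\eta=3B\sqrt D\sigma$. For each $\ell\ge2$, find $\mathbf V,b$ with $\|\mathbf V\|_2,\|b\|_\infty\le2B$ such that every observed sample $\widetilde X$ satisfies
$$\|\mathsf{ReLU}(\mathbf V\widetilde X_{\ell-1}-b)-\widetilde X_\ell\|_\infty\le\eta.$$
The constraints are convex, because the preimage of an interval under $\mathsf{ReLU}$ is an interval. The true parameters satisfy them with slack at least $\eta/3$. The ellipsoid method therefore finds a solution in polynomial time. On the underlying exact samples, its residual is at most $2\eta$.

For one neuron, the exact images with residual above $2\eta$ are described by a Boolean combination of three halfspaces. Such sets have VC dimension $O(D)$. By [BEHW89], $\mathsf{poly}(D/\delta)$ samples ensure, with probability $0.9$, that every such set containing no sample has mass at most $\delta/D$. So, except with probability $\delta$, all residuals on a fresh image are at most $2\eta$.

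Feed the same $z$ to the true and learned networks. Outside that exceptional event, the Euclidean errors in the layers satisfy
$$\Delta_1=0,\qquad\Delta_\ell\le2B\Delta_{\ell-1}+2\eta\sqrt D.$$
Hence $\sum_\ell\Delta_\ell\le D\sigma(2B)^L=\varepsilon/3$.

Finally, truncate the output pixels at $M=3\sqrt D/\varepsilon$. The fourth-moment bound gives
$$\mathcal W_2(Q,G)\le\sqrt D/M+\varepsilon/3+M\sqrt{\delta D}.$$
Take $\delta=\varepsilon^2/(9M^2D)$. ∎

### D.4 Proof of Theorem 4

Let $r=\lceil\log(5N)\rceil$, $\mathcal Y=\{0\}$ and $n=0$. Then $1/(10N)<\lambda\le1/(5N)$. After the first five layers, add
$$Z=\mathsf{ReLU}(\xi_{Y,0}+e/4)$$
in layer 6. For $b\in\{0,1\}$, add in layer 7
$$o=c+b\,(e-4Z+4g_{Y,0})=c+b\,e\,\mathbb 1[y=0].$$
Both neurons are of Type I, and their weights are bounded independently of $N$. The proof of Lemma B.3 shows that the two generators $G_0,G_1$ lie in $\mathcal G(7,d^4)$.

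They differ only if some channel has $c>0$ and $y=0$, which has probability at most $dq\lambda\le\lambda$. Their $N$-sample laws thus have total variation distance at most $1/5$.

Lemma C.1 applies with $f\equiv b$, and shows that no $Q$ is accurate for both values of $b$. The two probabilities of producing an accurate output therefore sum to at most $6/5$. For one of the generators, the output is inaccurate with probability at least $2/5$. In that case, every coupling has error above $1/20$ with probability greater than $\lambda/400>1/(4000N)$. ∎
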